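# Spurious rest points and polynomial-time solvability of nonmonotone affine MCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

On nonmonotone mixed complementarity problems, linesearch interior point methods may stall at singular points or at the bounds. We show that, for affine problems with rational data, a hypothesis on the *spurious rest points* suffices for polynomial-time solvability. These points satisfy the equations of the problem and $s\ge0$, but violate $z\ge0$. We make a feasibility assumption that holds, for instance, for strictly semimonotone linear complementarity problems. Under it, a piecewise linear path combined with the ellipsoid method yields in polynomial time either a solution or a feasible convex combination of spurious rest points. For an affine variational inequality on a polytope, we prove that Minty's inequality is needed only within distance $r>0$ of the spurious stationary points of the faces. The running time is polynomial in the input length and $\log(1/r)$, whereas the case $r=0$ is PPAD-hard.

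*MSC:* 90C33; 90C60; 65K05

*Keywords:* Complementarity problems; Polynomial complexity; Minty condition; Piecewise linear path

## 1. Introduction

A mixed complementarity problem (MCP) asks for $x=(v,s,z)\in\mathbb R^{m+2n}$ such that $s\ge0$, $z\ge0$ and

$$H(x)=\begin{pmatrix}F(v,s,z)\\ SZe\end{pmatrix}=0. \tag{1.1}$$

Here $F:\mathbb R^{m+2n}\to\mathbb R^{m+n}$, $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$, and $e$ is the vector of ones. We consider affine $F$. This covers linear complementarity problems (LCPs), affine variational inequalities, and the optimality conditions of nonconvex quadratic programs.

Without monotonicity, interior point methods that backtrack along the Newton step can stall at the bounds or at singular points of $H'$ [4,21]. Bellavia and Morini [3] replaced the Newton segment by a piecewise linear path. They showed that the residual tends to zero when the iterates are bounded and $H'$ is invertible near them, and they excluded certain singular limit points. Stalling at the bounds and one family of singular points remained outside their analysis. In nonlinear programming, later methods end with a solution or with a local certificate of infeasibility or unboundedness [10]. The underlying question remains: which nonmonotone problems can be solved efficiently when the Jacobian may be singular?

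Polynomial algorithms are known for several families, each through its own structure.

- Interior point methods solve $P_*(\kappa)$-LCPs in time polynomial in $\kappa$ and the input length [16]; see [8,17] for recent improvements. Here $H'$ is nonsingular at every interior point.
- A class defined by a condition number of potential reduction is treated in [22].
- LCPs with hidden Minkowski matrices reduce to linear programming [6,18].
- The LCP of the linear exchange market [7] is solved through a convex reformulation [14].

The closest algorithmic result is due to Anagnostides, Farina, Sandholm and Zhang [2]. They solve a Lipschitz variational inequality on a convex body $K$ to accuracy $\varepsilon$, in time polynomial in the dimension and $\log(1/\varepsilon)$, provided that some $y\in K$ satisfies Minty's inequality

$$f(s)^{\mathrm T}(s-y)\ge0 \tag{1.2}$$

for *all* $s\in K$. They also treat weak and weighted variants.

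We show that for affine problems a hypothesis is needed only at, or near, the zeros of $H$ with $s\ge0$ and $z\not\ge0$. For generic data these points are finite in number, although there may be exponentially many.

Theorem 4.1 concerns the general form (1.1) under a feasibility assumption, (A1). In polynomial time we find either a solution or a feasible convex combination of such zeros. The problem is therefore solved whenever no such combination exists, or all of them are solutions. This single condition covers positive definite LCPs up to row scaling, hidden Minkowski LCPs, and linear exchange markets with positive utilities. It also covers an open set of LCPs that have singular nonstationary points nearby, are not $P_0$, and have no Minty point under any row scaling.

Theorem 4.2 concerns affine variational inequalities on polytopes. It requires (1.2) only within distance $r>0$ of the spurious stationary points of the faces, and it gives an exact solution in time polynomial in the input length and $\log(1/r)$. Theorem 4.3 shows that the case $r=0$ is PPAD-hard. To our knowledge, polynomial-time solvability was not known under either hypothesis.

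Our conditions have a precedent in population dynamics. Jansen's permanence criterion [15], and its convex hull form in [12], test a linear inequality at the boundary equilibria of a Lotka–Volterra system. The alternative behind each segment of our path is Akin's "domination or equilibrium" [1]. Running the ellipsoid method against an oracle that rejects every query is an idea of Papadimitriou and Roughgarden [19], also used in [2]. Algorithms that return a solution or a certificate appear in [8,13]. Our contribution is a polynomial separation procedure whose cuts all come from rest points, or from points close to them.

The results are complexity results. The method is not a linesearch interior point method, and we make no claim about its practical efficiency.

### 1.1. Notations

Vector and matrix inequalities are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $\mathrm{Id}$ for the identity matrix. For $I\subseteq\{1,\dots,n\}$, the symbols $z_I$ and $M_{II}$ denote a subvector and a principal submatrix. The *size* of a rational object is its binary encoding length. The problem data are rational and have size $L\ge m+n$.

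## 2. Backgrounds

Write $F(x)=F_vv+F_ss+F_zz-h$. A point is *feasible* if $F(x)=0$, $s\ge0$ and $z\ge0$. For an index set $I$, let

$$\mathcal F_I=\{x: F(x)=0,\ s\ge0,\ s_i=0\text{ for } i\notin I\},\qquad \mathcal Z_I=\{x\in\mathcal F_I: z_I=0\}.$$

The union of the polyhedra $\mathcal Z_I$ is the set of zeros of $H$ with $s\ge0$.

We call $I$ *admissible* if some $\pi$ satisfies $F_v^{\mathrm T}\pi=0$ and $(F_z^{\mathrm T}\pi)_i>0$ for all $i\notin I$. A *rest point* is an element of $\mathcal Z_I$ for some admissible $I$. A rest point with $z\ge0$ solves (1.1); any other rest point is called *spurious*. We shall use the following property of an index set:

$$\mathcal F_I\ \text{ contains a point with }\ z_I\ge0. \tag{2.1}$$

Two special forms of $F$ are of interest. The first is the standard LCP, where $m=0$ and $F=Ms+q-z$. Every $I$ is admissible, and the rest points are the nonnegative equilibria of $\dot s=-S(Ms+q)$. Property (2.1) holds for all $I$ if each $M_{II}$ maps some positive vector to a positive vector. This is the case for strictly semimonotone matrices, and in particular for $P$-matrices [6].

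The second form is

$$F(v,s,z)=\begin{pmatrix}f(s)-A^{\mathrm T}v-z\\ As-b\end{pmatrix},\qquad f(s)=Ms+q. \tag{2.2}$$

Let $K=\{s: As=b,\ s\ge0\}$. Solving (1.1) then amounts to finding $s\in K$ with $f(s)^{\mathrm T}(u-s)\ge0$ for all $u\in K$, and we also call such an $s$ a solution. Note that in this case

$$F_v^{\mathrm T}\pi=0\quad\Longrightarrow\quad AF_z^{\mathrm T}\pi=0. \tag{2.3}$$

Suppose that $As=b$ describes a product of simplices. By (2.3), an admissible set meets every block. Taking $v$ sufficiently negative shows that it satisfies (2.1).

We use three standard facts [20].

- Linear programs are solvable in polynomial time.
- A linear program with a finite optimum has an optimal solution whose size is polynomial in the number of variables and the largest size of a single constraint or of the objective. The number of constraints plays no role.
- The constant in Hoffman's error bound for a rational linear system is at most $2$ raised to a polynomial in the size of the system.

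We also need the central-cut ellipsoid method, which is bisection in dimension one.

**Theorem 2.1** ([9, Theorem 3.2.1 and its proof]). *Given $d\ge1$ and rationals $R,\nu>0$, the method produces rational points $w_1,\dots,w_T\in\mathbb R^d$. After producing $w_k$, it receives a nonzero rational vector $a_k$. The number $T$ and the sizes of the $w_k$ are bounded by a polynomial in $d$ and the sizes of $R$ and $\nu$. The running time is polynomial in these quantities and the sizes of the $a_k$. Whatever vectors are received, the set*

$$\{p:\ \|p\|\le R,\ \ a_k^{\mathrm T}(p-w_k)\le0\ \text{ for } k=1,\dots,T\} \tag{2.4}$$

*has volume at most $\nu$.*

## 3. The piecewise linear path method

The basic task is the following: given weights $w\ge0$, find a zero of $H$ with $s\ge0$ and $w^{\mathrm T}z\ge0$. Every solution of (1.1) qualifies, but we shall see that a qualifying zero can be found much more easily than a solution.

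By Farkas' lemma, $\mathcal Z_I$ is empty if and only if there is $\pi$ with

$$F_v^{\mathrm T}\pi=0,\qquad (F_s^{\mathrm T}\pi)_i\le0\ \ (i\in I),\qquad (F_z^{\mathrm T}\pi)_i=0\ \ (i\notin I),\qquad \pi^{\mathrm T}h=1. \tag{3.1}$$

In that case the vector $c=F_z^{\mathrm T}\pi$ is supported in $I$. Multiplying $F(x)=0$ by $\pi^{\mathrm T}$ gives

$$c^{\mathrm T}z\ge1\qquad\text{for all } x\in\mathcal F_I. \tag{3.2}$$

For the standard LCP, both obstacles met by a Newton method supply such a direction, up to scaling. Suppose first that the Newton point $\hat s_I=-M_{II}^{-1}q_I$ violates the bound $\hat s_i\ge0$. Then $c_I=M_{II}^{-\mathrm T}e_i$ gives $c^{\mathrm T}z=s_i-\hat s_i\ge-\hat s_i>0$ on $\mathcal F_I$. Suppose instead that $M_{II}$ is singular and $M_{II}s_I=-q_I$ is inconsistent. Then a suitable left null vector of $M_{II}$ serves as $c_I$.

The path moves the weights along $-c$ until one of them vanishes.

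**Algorithm 1** (the path from $w\ge0$).

1. Set $w^0=w$ and $j=0$.
2. Let $I_j=\{i:w^j_i>0\}$. If $\mathcal Z_{I_j}\ne\emptyset$, compute $x\in\mathcal Z_{I_j}$ and return $I_j$ and $x$.
3. Solve (3.1) for $I=I_j$ and set $c^j=F_z^{\mathrm T}\pi$.
4. Set $t_j=\min\{w_i^j/c_i^j: c_i^j>0\}$ and $w^{j+1}=w^j-t_jc^j$. Increase $j$ by one and go to Step 2.

The linear programs in Steps 2 and 3 depend only on $F$ and $I_j$. Hence the sizes of $x$ and $c^j$ are bounded by a polynomial in $L$, independently of $w$.

By the facts recalled in Section 2, we can fix $C_0=2^{p_0(L)}\ge n$, with $p_0$ a polynomial, that has two properties.

- Every $z$ that Step 2 can return satisfies $\|z\|_1\le C_0$.
- Consider a system made of $y\ge0$ and of inequalities $z^{\mathrm T}y\le-1$ for any collection of such vectors $z$. If it is solvable, it has a solution with $\|y\|\le C_0$.

**Algorithm 2.** Run the ellipsoid method with $d=n$, $R=C_0+1$ and $\nu=C_0^{-n}/2$.

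1. For $k=1,\dots,T$:
   - 1.1. If $(w_k)_i\le0$ for some $i$, answer $a_k=-e_i$.
   - 1.2. Otherwise run Algorithm 1 from $w_k$, obtaining $x^k=(v^k,s^k,z^k)$. If $z^k\ge0$, return $x^k$. If not, store $x^k$ and answer $a_k=z^k$.
2. Find weights $\lambda_k\ge0$ on the stored points with $\sum\lambda_k=1$ and $\sum\lambda_kz^k\ge0$. Return $\sum\lambda_kx^k$.

## 4. Convergence results

We first study Algorithm 2 under the following assumptions.

(A1) Every admissible index set satisfies (2.1).

(A2) Every feasible convex combination of spurious rest points solves (1.1).

Assumption (A2) holds vacuously if there is $y\ge0$ such that

$$y^{\mathrm T}z<0\qquad\text{at every spurious rest point.} \tag{4.1}$$

No assumption is made on the invertibility of $H'$, on nondegeneracy, or on uniqueness of the solution.

**Lemma 4.1.** *Let $w$ be rational, and suppose that one of the following holds:*

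(i) *(A1) is satisfied and $w>0$;*

(ii) *$F$ has the form (2.2), $K$ is bounded, and $w\in K$.*

*Then Algorithm 1 is well defined and performs Step 4 at most $n$ times. It runs in time polynomial in $L$ and the size of $w$, and it returns a point with $w^{\mathrm T}z\ge0$. In case (i) this point is a rest point. In case (ii) all nodes $w^j$ lie in $K$.*

**Proof.** By construction, every node is nonnegative and has the form $w^j=w-F_z^{\mathrm T}\pi$ with $F_v^{\mathrm T}\pi=0$. We first check that $I_j$ satisfies (2.1).

In case (i), $(F_z^{\mathrm T}\pi)_i=w_i>0$ for $i\notin I_j$. Hence $I_j$ is admissible, and (A1) applies.

In case (ii), (2.3) gives $w^j\in K$. The linear program

$$\min\{f(w^j)^{\mathrm T}u:\ u\in K,\ u_i=0\text{ for } i\notin I_j\}$$

has a finite optimum. A dual solution $v$, together with $s=w^j$, gives the point required by (2.1).

Suppose that Step 3 is reached. Applying (3.2) to the point given by (2.1) shows that $c^j$ has a positive component. Since $c^j$ is supported in $I_j$, the steplength $t_j$ is defined and positive, and $I_{j+1}\subsetneq I_j$. If $I_j$ is empty, then (2.1) says that $\mathcal Z_{I_j}\ne\emptyset$. The algorithm therefore stops at some index $J\le n$.

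The returned point lies in $\mathcal F_{I_J}$, which is contained in $\mathcal F_{I_j}$ for every $j\le J$. It also satisfies $(w^J)^{\mathrm T}z=0$. By (3.2),

$$w^{\mathrm T}z=(w^J)^{\mathrm T}z+\sum_{j<J}t_j\,(c^j)^{\mathrm T}z\ \ge\ \sum_{j<J}t_j\ \ge\ 0.$$

Finally, if the minimum in Step 4 is attained at $l$, then $w^{j+1}=(\mathrm{Id}-c^je_l^{\mathrm T}/c^j_l)\,w^j$. Each node is thus obtained from $w$ through at most $n$ matrices of polynomial size, so it has polynomial size. □

**Theorem 4.1.** *Let $F$ be affine with rational data, and assume (A1). Then Algorithm 2 runs in time polynomial in $L$. It returns either a solution of (1.1), or a feasible point written explicitly as a convex combination of spurious rest points. If (A2) also holds, in particular if some $y\ge0$ satisfies (4.1), it returns a solution.*

**Proof.** Every answer $a_k$ is nonzero. The time bound follows from Theorem 2.1 and Lemma 4.1. A point returned in Step 1.2 is a solution, and all stored points are spurious rest points. It remains to prove that the system in Step 2 is solvable.

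Suppose it is not. By Farkas' lemma there is $y\ge0$ with $y^{\mathrm T}z^k\le-1$ for every stored point, and we may take $\|y\|\le C_0$. Consider the cube

$$Q=y+[0,1/C_0]^n,$$

which lies in the ball of radius $R$. Let $p\in Q$. If $a_k=-e_i$, then

$$a_k^{\mathrm T}(p-w_k)=(w_k)_i-p_i\le0.$$

If $a_k=z^k$, then Lemma 4.1 gives

$$a_k^{\mathrm T}p\le-1+\|z^k\|_1/C_0\le0\le a_k^{\mathrm T}w_k.$$

Hence $Q$ is contained in the set (2.4). Its volume is $C_0^{-n}>\nu$, which contradicts Theorem 2.1.

The point returned in Step 2 satisfies $F=0$, $s\ge0$ and $z\ge0$, so it is feasible. The last assertion follows from (A2). □

We now turn to the form (2.2), where $K$ is an arbitrary nonempty polytope. Assumptions (A1) and (A2) are no longer imposed.

For a nonempty face $G$ of $K$, let $P_G$ be the orthogonal projector onto the linear space parallel to $G$. The set of *stationary points* of $G$ is the polytope

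$$Z(G)=\{s\in G: P_Gf(s)=0\}.$$

These sets together consist of the $s$-components of the zeros of $H$ with $s\ge0$. We call $G$ *spurious* if $Z(G)$ is nonempty and contains no solution. Let $\Sigma$ be the union of the sets $Z(G)$ over all spurious faces. Our assumption is the following.

(A3) There are $y\in K$ and $r\in(0,1]$ such that $f(s)^{\mathrm T}(s-y)\ge0$ for all $s\in K$ with $\operatorname{dist}(s,\Sigma)\le r$.

Define $\operatorname{gap}(s)=\max_{u\in K}f(s)^{\mathrm T}(s-u)$. On $K$, this function is nonnegative and vanishes exactly at the solutions.

**Lemma 4.2.** *There is a polynomial $p$ such that $C=2^{p(L)}$ is at least $1$, $\operatorname{diam}K$, $\|M\|$ and $\max_K\|f\|$, and the following statements hold.*

(a) *If $s$ lies in a face $G$ and $\|P_Gf(s)\|<1/C$, then $Z(G)\ne\emptyset$ and $\operatorname{dist}(s,Z(G))\le C\|P_Gf(s)\|$.*

(b) *$\operatorname{gap}(s)\ge1/C$ for all $s\in\Sigma$.*

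(c) *If some $y\in K$ satisfies $f(s)^{\mathrm T}(s-y)>0$ on $\Sigma$, then some $y\in K$ satisfies $f(s)^{\mathrm T}(s-y)\ge1/C$ on $\Sigma$.*

*Moreover, given $G$, one can decide in polynomial time whether $Z(G)$ contains a solution, and compute one if it does.*

**Proof.** All statements remain true when $C$ is enlarged, so we treat them separately. The descriptions of $G$, $P_G$ and $Z(G)$ have polynomial size, uniformly in $G$.

The number $\min_{s\in G}\|P_Gf(s)\|_\infty$ is the value of a linear program of polynomial size. It is therefore either zero or at least $1/C$. Together with Hoffman's bound, this proves (a).

Fix a vertex $u_G$ of $G$. On $Z(G)$ we have $f(s)^{\mathrm T}s=f(s)^{\mathrm T}u_G$. By duality, the minimum of the gap over $Z(G)$ equals

$$\min\{f(s)^{\mathrm T}u_G-b^{\mathrm T}v:\ s\in Z(G),\ f(s)-A^{\mathrm T}v\ge0\}.$$

This linear program provides the test and the solution mentioned in the last assertion. If $G$ is spurious, its value is positive and hence at least $1/C$. This proves (b).

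For (c), note that $f(s)^{\mathrm T}(s-y)=f(s)^{\mathrm T}(u_G-y)$ is affine in $s$ on $Z(G)$. It is enough to consider the vertices of the sets $Z(G)$ with $G$ spurious. Maximize $\tau\le1$ over $y\in K$, subject to $f(s)^{\mathrm T}(s-y)\ge\tau$ at all these vertices. This linear program has $n+1$ variables, constraints of polynomial size, and a positive value. Its value is therefore at least $1/C$. □

For $s,s',u\in K$, the bounds in Lemma 4.2 give

$$|f(s)^{\mathrm T}(s-u)-f(s')^{\mathrm T}(s'-u)|\le2C^2\|s-s'\|. \tag{4.2}$$

In particular, the gap is Lipschitz continuous on $K$ with constant $2C^2$.

Since the inequality in (A3) is not strict, we need cuts with a positive margin. We obtain them by applying Algorithm 1 to a proximal perturbation of $f$. The second case in the next proof adapts the extra-gradient cut of [2].

**Lemma 4.3.** *For a rational $r\in(0,1]$, set*

$$\delta=\frac{r}{8C^3},\qquad \varepsilon=\frac{\delta}{C^2},\qquad \gamma=\varepsilon\delta^2 .$$

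*Given a rational $w\in K$, one can compute either a solution or a point $s'\in K$ with*

$$\operatorname{dist}(s',\Sigma)\le r,\qquad f(s')^{\mathrm T}(w-s')\ge\gamma. \tag{4.3}$$

*The time needed is polynomial in $L$ and the sizes of $w$ and $r$.*

**Proof.** In (2.2), replace $f$ by $g(s)=f(s)+\varepsilon(s-w)$, and run Algorithm 1 from $w$. Let $I$ and $(\hat v,\hat s,\hat z)$ be its output, and let $G=\{s\in K:s_i=0\text{ for } i\notin I\}$.

We have $\hat s\in G$ and $\hat z_I=0$, so $P_Gg(\hat s)=0$. Since $A(w-\hat s)=0$ and $\hat z^{\mathrm T}\hat s=0$, Lemma 4.1(ii) gives

$$g(\hat s)^{\mathrm T}(w-\hat s)=\hat z^{\mathrm T}w\ge0. \tag{4.4}$$

Furthermore,

$$\|P_Gf(\hat s)\|\le\varepsilon\|\hat s-w\|\le\delta/C<1/C .$$

By Lemma 4.2(a), there is $s^0\in Z(G)$ with $\|\hat s-s^0\|\le\delta$. If $Z(G)$ contains a solution, we compute one and stop. Otherwise $s^0\in\Sigma$, and there are two cases.

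*Case 1: $\|\hat s-w\|\ge\delta$.* Take $s'=\hat s$. Then $\operatorname{dist}(s',\Sigma)\le\delta\le r$, and (4.4) gives

$$f(s')^{\mathrm T}(w-s')=g(\hat s)^{\mathrm T}(w-\hat s)+\varepsilon\|\hat s-w\|^2\ge\gamma .$$

*Case 2: $\|\hat s-w\|<\delta$.* Now $\|w-s^0\|\le2\delta$. By Lemma 4.2(b) and (4.2),

$$\operatorname{gap}(w)\ge\frac1C-4C^2\delta\ge\frac1{2C}.$$

Compute $u\in K$ attaining $\operatorname{gap}(w)$, and set $s'=w+t(u-w)$ with $t=\delta/C$. Then $s'\in K$ and $\|s'-s^0\|\le3\delta\le r$. Moreover,

$$f(s')^{\mathrm T}(w-s')=t\operatorname{gap}(w)-t^2(u-w)^{\mathrm T}M(u-w)\ge t\Big(\frac1{2C}-tC^3\Big)\ge\frac{3t}{8C}=\frac{3\varepsilon}{8}\ge\gamma .\qquad\square$$

**Theorem 4.2.** *Let $F$ have the form (2.2) with rational data, and let $K$ be a nonempty polytope. If (A3) holds, then an exact solution can be computed in time polynomial in $L$ and $\log(1/r)$, without knowledge of $y$ or $r$. The time is polynomial in $L$ alone in each of the following cases:*

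(a) *some $y\in K$ satisfies $f(s)^{\mathrm T}(s-y)>0$ for all $s\in\Sigma$;*

(b) *some $y\in K$ satisfies (1.2) for all $s\in K$.*

**Proof.** The case where $K$ is a point is trivial, so let $d=\dim K\ge1$. Identify the affine hull of $K$ with $\mathbb R^d$ through a rational affine bijection of polynomial size. In these coordinates, $K$ lies in a ball of radius $R$ about the origin and has volume at least $\nu_0$. Here $R$ and $\nu_0>0$ are computable rationals of polynomial size.

Suppose first that $r$ is known and is a power of $1/2$. Take $\gamma$ from Lemma 4.3, and put $\theta=\gamma/C^2$. Run the ellipsoid method with $\nu=\theta^d\nu_0/2$, and treat each query $w_k$ as follows.

- If $w_k\notin K$, it has a negative component $i$. Answer with the linear form $-e_i$.
- If $w_k\in K$, apply Lemma 4.3. Stop if it gives a solution. Otherwise it gives a point $s'_k$, and we answer with the linear form $f(s'_k)$.

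Each answer is nonconstant on the affine hull of $K$. In the second case this follows from (4.3). The run takes time polynomial in $L$ and $\log(1/r)$, whether or not (A3) holds.

Assume (A3), and suppose that the run ends without a solution. Consider $Q=y+\theta(K-y)\subseteq K$. Every point of $Q$ satisfies the cuts of the first kind. For a cut of the second kind and $p\in Q$, (A3) and (4.3) give

$$f(s_k')^{\mathrm T}(p-s'_k)\le f(s_k')^{\mathrm T}(y-s'_k)+\theta C^2\le\gamma\le f(s_k')^{\mathrm T}(w_k-s'_k).$$

Thus $Q$ is contained in the set (2.4). Its volume is at least $\theta^d\nu_0>\nu$, which is a contradiction.

If $r$ is unknown, perform the run with $2^{-1},2^{-2},\dots$ in its place. Since (A3) persists when $r$ is decreased, a solution is found at the latest when $2^{-j}\le r$.

In case (b), (A3) holds with $r=1$. In case (a), Lemma 4.2(c) and (4.2) show that it holds with $r=1/(2C^3)$. □

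Case (b) is the hypothesis of [2], here restricted to affine maps on polytopes. The next result shows that the neighborhood in (A3), and the strict inequality in case (a), cannot simply be dropped.

**Theorem 4.3.** *Finding a solution for the form (2.2) is PPAD-hard even when $K$ is a simplex and a known $y\in K$ satisfies $f(s)^{\mathrm T}(s-y)\ge0$ at every stationary point of every face.*

**Proof.** Computing a symmetric equilibrium of a symmetric bimatrix game is PPAD-hard, by [5] and the standard symmetrization. Let $M$ be the cost matrix of such a game, shifted so that all its entries are at least $2$. Take

$$K=\{s\ge0:e^{\mathrm T}s\le1\},\qquad f(s)=Ms-e,\qquad y=0.$$

A slack variable, with zero as the corresponding component of $f$, puts this problem in the form (2.2).

If $s$ is stationary on a face containing the origin, then $f(s)^{\mathrm T}s=0$. All other faces lie in the hyperplane $e^{\mathrm T}s=1$, where $f(s)\ge e$ and hence $f(s)^{\mathrm T}s\ge1$. So the stated inequality holds.

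A solution satisfies $f(s)^{\mathrm T}s\le0$, so it has $e^{\mathrm T}s<1$. It follows that $Ms\ge e$ and $s^{\mathrm T}(Ms-e)=0$. In particular $s\neq0$, and $s/e^{\mathrm T}s$ is a symmetric equilibrium. □

The restriction to affine maps is also essential. Let $\Phi$ map the unit cube into its interior, let $f(s)=s-\Phi(s)$, and let $y$ be the center of the cube. Every stationary point of a proper face satisfies $f(s)^{\mathrm T}(s-y)>0$, and the stationary points of the cube itself are solutions. The nonlinear analogue of case (a) therefore contains the Brouwer problem. For that problem, methods based on function values need exponentially many evaluations [11].

## 5. Examples

We now verify the assumptions for several families of problems. Algorithm 2 is the same for all of them and receives only $F$. The scalings and factorizations below are used in the proofs only.

**Example 1** (monotone problems up to scaling). Suppose that, for some positive diagonal matrix $D$, we have $\Delta s^{\mathrm T}D\Delta z\ge0$ on the null space of $F'$. Then $s^{\mathrm T}Dz$ is convex on $\{F=0\}$ and vanishes at the rest points. It is therefore nonpositive on their convex hull, and (A2) follows. Assumption (A1) holds as well for a standard LCP with $DM$ positive definite, and for the form (2.2) on a product of simplices.

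**Example 2** (hidden Minkowski matrices with perturbed rows). Let $X$ and $Y$ have nonpositive off-diagonal entries, and suppose that $X\omega>0$ and $Y\omega>0$ for some $\omega>0$. The matrix $M^0=YX^{-1}$ is called hidden Minkowski; see [6].

If $\xi\not\le0$ and $i$ maximizes $\xi_i/\omega_i$, then

$$(X\xi)_i>0\quad\text{and}\quad(Y\xi)_i>0. \tag{5.1}$$

Applying this to $\xi$ or $-\xi$ shows that $M^0$ reverses the sign of no nonzero vector. Hence $M^0$ is a $P$-matrix. Let $(s^*,z^*)$ solve the LCP with data $(M^0,q^0)$, and let $I^*$ be the support of $s^*$.

Now take *any* $M\ge M^0$ and $q\ge q^0$ that agree with $M^0$ and $q^0$ in the rows indexed by $I^*$. We claim that the LCP with data $(M,q)$ satisfies (A1) and (4.1).

Assumption (A1) is inherited from $M^0$, and $s^*$ remains a solution. Let $(s,z)$ be a rest point with $s\ne s^*$, and write $s-s^*=X\xi$. Then $z-z^*\ge Y\xi$, with equality in the rows indexed by $I^*$. If $\xi\not\le0$, then (5.1) gives an index with $s_i>0$ and $z_i>0$, which is impossible. Hence $\xi\le0$ and $e^{\mathrm T}\xi<0$.

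Form a matrix $W$ from the rows of $Y$ indexed by $I^*$ and the remaining rows of $X$. It has nonpositive off-diagonal entries and $W\omega>0$, so $W^{-1}\ge0$. With $p=W^{-\mathrm T}e\ge0$ we obtain

$$\sum_{i\in I^*}p_iz_i+\sum_{i\notin I^*}p_is_i=p^{\mathrm T}W\xi=e^{\mathrm T}\xi<0 .$$

Let $y$ agree with $p$ on $I^*$ and vanish elsewhere. Then $y^{\mathrm T}z<0$ at every rest point with $s\ne s^*$. This proves the claim, and also shows that the solution is unique. Theorem 4.1 thus solves all these LCPs with rational data in polynomial time, although $M$ need not be a $P_0$-matrix.

**Example 3** (linear exchange markets [7]). Agent $i$ owns one unit of good $i$ and has utility $u_{ij}>0$ for good $j$. Let $s_{ij}$ be the amount that agent $i$ spends on good $j$, and put $p_j=\sum_is_{ij}$. The equations $F=0$ are

$$z_{ij}=p_j-u_{ij}v_i,\qquad \sum_js_{ij}=p_i,\qquad \sum_jp_j=1,$$

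with one redundant balance equation omitted. An equilibrium $x^*$ exists, and it has $p^*>0$ and $v^*>0$.

Regard the pairs $(i,j)$ as arcs. If $F_v^{\mathrm T}\pi=0$, then $c=F_z^{\mathrm T}\pi$ satisfies $\sum_ju_{ij}c_{ij}=0$ for every $i$. An admissible set therefore contains an arc leaving each agent, and hence a directed cycle. A flow around this cycle, with $v=0$, proves (A1). It also follows that $v\ge0$ at every rest point.

For a rest point, put $\rho_j=p_j/p_j^*$ and $\beta_i=v_i/v_i^*$. Call an arc *tight* if $z^*_{ij}=0$. If $s_{ij}>0$, then $\rho_i,\rho_j>0$ and $\beta_i\ge\rho_j$, with equality only on tight arcs. With $y_{ij}=s^*_{ij}/p_j^*$ we find

$$1-y^{\mathrm T}z=\sum_ip_i^*\beta_i\ \ge\sum_{s_{ij}>0}s_{ij}\frac{\beta_i}{\rho_i}\ \ge\sum_{s_{ij}>0}s_{ij}\frac{\rho_j}{\rho_i}\ \ge\sum_{s_{ij}>0}s_{ij}\Big(1+\log\frac{\rho_j}{\rho_i}\Big)=1 .$$

The last equality uses the balance equations. Thus $y^{\mathrm T}z\le0$. Equality forces $\beta=\rho$ and forces $s$ to be supported on tight arcs.

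Let $\bar x$ be a feasible convex combination of rest points with positive weights. Since $y^{\mathrm T}\bar z\ge0$, equality holds for each of these points. Hence $\bar s$ is supported on tight arcs, and on those arcs

$$\bar z_{ij}=p_j^*(\bar\rho_j-\bar\rho_i)\ge0 .$$

The balance equations give $\sum\bar s_{ij}(\bar\rho_j-\bar\rho_i)=0$, so $\bar s_{ij}\bar z_{ij}=0$ for all arcs. This proves (A2). For positive utilities, the polynomial solvability established in [14] is therefore a case of Theorem 4.1.

**Example 4** (problems with no Minty point and no $P_0$ property). Let $\Pi$ be the cyclic permutation matrix of order $6$, and set $X_1=\mathrm{Id}-\frac34\Pi$ and $M_1=X_1^{\mathrm T}X_1^{-1}$. Consider the standard LCP with

$$M=\begin{pmatrix}M_1&0&0\\0&1&2\\0&2&1\end{pmatrix},\qquad q=\begin{pmatrix}-e\\1\\1\end{pmatrix}.$$

Since $M_1e=e$, this is an instance of Example 2 with $M^0=\operatorname{diag}(M_1,1,1)$. Its unique solution is $s^*=(e,0,0)$.

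The matrix $M$ has a principal minor equal to $-3$. It is therefore not a $P_0$-matrix, and no row scaling makes it $P_*(\kappa)$. At the perfectly centered point $s=z=e$, the reduced Jacobian $M+S^{-1}Z$ is singular, while $\partial\|H\|^2/\partial z_7=-4$. This is a singular nonstationary point in the sense of [3,4].

No positive diagonal matrix $D$ makes $Df$ satisfy (1.2) on the whole orthant. Indeed, a Minty point is a solution, so it would equal $s^*$. Varying the first six coordinates would then show that $D_1M_1$ is positive semidefinite, where $D_1$ is the leading block of $D$. All eigenvalues of $M_1$ would have nonnegative real part. However, with $\zeta=1-\frac34\exp(\mathrm i\pi/3)$, the matrix $M_1$ has the eigenvalue $\bar\zeta/\zeta$, whose real part is $-1/26$.

All principal submatrices of $M$ are nonsingular, and $s^*$ is strictly complementary. Each index set therefore determines one candidate rest point, which depends continuously on the data. For every index set other than $I^*$, this candidate has either a negative component of $s$ or $y^{\mathrm T}z<0$. Both are open conditions, as is the condition on the submatrices $M_{II}$ that gives (A1). Consequently, on an open set of data, (A1) and (4.1) hold while the $P_0$ property and every row-scaled Minty condition fail.

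The same separation occurs for Theorem 4.2. On the square $[-1,1]^2$, written in the form (2.2) with slack variables, take

$$f(s)=\begin{pmatrix}-1/2&1\\-1&3/2\end{pmatrix}s .$$

Apart from the origin, the stationary points of the faces are the four vertices, where $f(s)^{\mathrm T}s=1$, and the points $\pm(1,2/3)$, where $f(s)^{\mathrm T}s=1/6$. Hence the origin is the only solution, and case (a) of Theorem 4.2 holds with $y=0$. There is no Minty point, because $f(s)^{\mathrm T}s=-s_1^2/2$ on the line $s_2=0$.
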